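# On Win-Rate Regret in Preference-based Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the Bradley–Terry (BT) model contributes to preference-based bandits with knapsacks. For budgets $B=\Theta(T)$, Liu (2025) obtained $\tilde O(\sqrt T)$ regret where earlier work had $\tilde O(T^{2/3})$, and credited the BT model. However, the earlier bound concerns Borda scores and Liu's concerns latent utilities. We keep the linear BT model and score each action by its win rate against a known reference policy. The Borda score is a special case.

Assume utilities and costs in $[0,1]$, a feasible offline problem, $M$ resources with budget $B\le T/2$ each, and dimension $d\ge4$. Let $m$ be the smaller of $d$ and the number of contexts. We prove that the minimax regret is at least $cT\min\{1,(m/B)^{1/3}+d/\sqrt B\}$ and at most $CT\big((m/B)^{1/3}+Md\sqrt{\log^3(2MdT)/B}\big)$, for absolute constants $c,C>0$. The exponent $2/3$ therefore survives the BT assumption. What the model removes is the dependence of that term on the number of actions.

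## 1 Introduction

Many systems learn from pairwise comparisons while spending a limited resource. A language model service, for example, collects preferences between responses and pays for the computation behind each one. Liu (2025) modelled such systems as preference-based stochastic linear contextual bandits with knapsacks (PbLinCBwK).

There are two common ways to score an action in this model. One is its latent utility, which Liu uses. The other is its *win rate*, the probability that it beats an opponent drawn from a reference policy. Win rates are a standard measure for language models (Azar et al., 2024). A uniform opponent gives the Borda score, which Deb et al. (2024) use in their study of dueling bandits with knapsacks.

Without a budget, the choice hardly matters under the BT model. The win rate is an increasing Lipschitz function of the utility, so $\tilde O(\sqrt T)$ utility regret implies $\tilde O(\sqrt T)$ win-rate regret. It is thus natural to read Liu's $\sqrt T$ bound as an improvement on the $T^{2/3}$ bound of Deb et al., made possible by the parametric model, and Liu draws this conclusion. We examine how much of that improvement remains when the objective is held fixed.

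### Main Contributions

All results assume a known logistic link, utilities and costs in $[0,1]$, and a feasible offline problem. The lower bounds also assume $B\le T/2$.

- **A lower bound within the BT model.** With $m$ contexts, four actions and one resource, the Borda regret is $\Omega(T\min\{1,(m/B)^{1/3}\})$ (Theorem 1). This holds even if the learner knows the costs, the context distribution, and the utility of every action worth playing.
- **A matching algorithm.** For any reference policy, Algorithm 1 attains the term $T(m/B)^{1/3}$ with $m=\min\{d,|\mathcal C|\}$, where $\mathcal C$ is the context set (Theorem 2). This term contains no logarithm and no separate dependence on the number of actions or resources. The remaining term is of order $T/\sqrt B$ and is tight up to logarithms for fixed $M$ (Theorem 3).
- **A separation of the two objectives.** Under the same assumptions, utility regret consists of the remaining term alone.

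For example, take one context, one resource, $B=T/2$ and $4\le K\le T$ actions. The minimax Borda regret under the BT model is then $\Theta(T^{2/3})+\tilde\Theta(\sqrt{KT})$. Arbitrary preference matrices force $\Omega(K^{1/3}T^{2/3})$. So the model saves a factor $K^{1/3}$ in the leading term, and the better exponent in Liu's theorem is due to its objective.

### Related Work

For unconstrained linear BT models, Saha (2021) and Di et al. (2024) give $\tilde O(\sqrt T)$ utility regret. For arbitrary preference matrices, Saha et al. (2021) prove that the Borda regret is $\tilde\Theta(K^{1/3}T^{2/3})$. Wu et al. (2024) obtain $\tilde\Theta(d^{2/3}T^{2/3})$ with features attached to pairs, and Suk and Agarwal (2024) study weighted Borda scores. Our lower bound shares with Saha et al. the idea that the informative duels involve bad actions. Their hard instances lie outside the BT model, as they must when there is no constraint. In ours, the knapsack creates the difficulty.

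Bandits with knapsacks were introduced by Badanidiyuru et al. (2018). We use the optimistic primal-dual approach of Agrawal and Devanur (2016). The schedule in which one action imitates the previous epoch comes from the Doubler algorithm of Ailon et al. (2014). Estimating moments from repeated coin flips is classical (see Tian et al., 2017), and Aiyer and Shao (2026) use repeated comparisons for ranking under heterogeneous preferences.

The closest works are Liu (2025) and Deb et al. (2024). The latter treat one context and arbitrary preferences. They prove Borda regret $\tilde O(\frac{\mathrm{OPT}}{B}K^{1/3}T^{2/3})$ for large budgets, where OPT is the benchmark value. They also give linear lower bounds for small budgets. Deb et al. (2026) put a preference score in a baseline constraint, but measure regret in utilities.

## 2 Preference-based Linear Contextual Bandits with Knapsacks and Win-Rate Scores

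An instance has a countable context set $\mathcal C$ with unknown distribution $p$, a finite action set $\mathcal A$, a horizon $T\ge2$, and $M$ resources with budget $B$ each.

In round $t$ the learner sees a context $c_t\sim p$, drawn independently of the past. It may skip the round, which gives no score, cost or feedback. Otherwise it plays two actions $x_t,y_t$, possibly equal. It then observes a preference bit $o_t$ and a consumption vector for each action. Given the context and the pair, these observations are independent of each other and of the past. The total consumption of each resource must never exceed $B$.

**Preference model:** With $\sigma(z)=1/(1+e^{-z})$,
$$\mathbb P(o_t=1\mid c_t,x_t,y_t)=\sigma\big(r(c_t,x_t)-r(c_t,y_t)\big).$$
We often use that $\dot\sigma\le1/4$ everywhere and $\dot\sigma\ge1/6$ on $[-1,1]$.

**Assumption 1.** *The utility is $r(c,x)=\langle\phi(c,x),\theta^*\rangle\in[0,1]$. Consumption vectors lie in $[0,1]^M$ and have mean $w(c,x)$, where $w_i(c,x)=\langle\psi(c,x),\omega_i^*\rangle$. The features $\phi,\psi\in\mathbb R^d$ are known and have norm at most $1$. The unknown parameters have norm at most $d$.*

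These are Liu's scales, except that we require bounded consumption instead of sub-Gaussian noise. An instance is *tabular* if $\phi(c,x)=\psi(c,x)$ is the basis vector indexed by $(c,x)$. In that case $d=|\mathcal C|K$, where $K=|\mathcal A|$. We write
$$m=\min\{d,|\mathcal C|\},\qquad L=\log(2MdT),\qquad D=\begin{cases}d&\text{for tabular instances,}\\ d^2&\text{otherwise.}\end{cases}$$

**Win-rate score:** Given a known reference policy $\mu$, the score of an action is
$$g(c,x)=\sum_{y\in\mathcal A}\mu(y\mid c)\,\sigma\big(r(c,x)-r(c,y)\big).$$
Uniform $\mu$ gives the Borda score, with the self-duel included. The learner aims to maximize the total score of the actions it plays.

## 3 Algorithm Design

We start from the offline problem. For a policy $\pi$, let $g(\pi)$ and $w(\pi)$ be the mean score and consumption when $c\sim p$ and $x\sim\pi(\cdot\mid c)$. Let $\beta=B/(2T)$ be the budget per action, and define
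$$\nu=\max\{g(\pi):w(\pi)\le\beta\mathbf 1\}.\tag{1}$$
Averaging the two marginals of a policy over pairs shows that $2\nu$ is the value of Liu's offline program with $g$ in place of $r$.

Learning the utility of every possible opponent would be too expensive. Instead, fix an *anchor* action $a(c)$ in each context, and let
$$q(c,x)=\sigma\big(r(c,x)-r(c,a(c))\big)\in J:=[\sigma(-1),\sigma(1)].$$
Then $g(c,x)=\Phi_c(q(c,x))$, where
$$\Phi_c(q)=\sum_y\mu(y\mid c)\,\sigma\big(\sigma^{-1}(q)+r(c,a(c))-r(c,y)\big).\tag{2}$$
We call $\Phi_c$ the *profile*. It is increasing and $6$-Lipschitz on $J$.

This splits the problem in two. If the anchor is a good action, $q$ can be learned through duels that lose little. The profile requires duels with possibly bad opponents, but it is a single function of one variable.

**Profile Calibration:** We use one of two procedures.

*If $|\mathcal C|<d$*, we estimate moments. Put $s=2q-1$, so that $|s|<1/2$ on $J$. The addition formula for $\tanh$ and the identity $\frac{s+u}{1+su}=s+\frac{(1-s^2)u}{1+su}$ give
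$$\Phi_c(q)=\frac{1+s}{2}+\frac{1-s^2}{2}\sum_{j\ge1}(-s)^{j-1}u_{c,j},\tag{3}$$
where
$$u_{c,j}=\sum_y\mu(y\mid c)\tanh^j\frac{r(c,a(c))-r(c,y)}{2}.$$

Give each round an independent label $j\ge1$ with probability $2^{-j}$. Split the rounds with context $c$ and label $j$ into consecutive groups of size $j$. For each group, draw one fresh opponent $y\sim\mu(\cdot\mid c)$ and play $(a(c),y)$ throughout the group. In a complete group, the product of the signs $2o_t-1$ has mean $u_{c,j}$. Let $\hat u_{c,j}$ be the average of these products, or $0$ if there are none. Substituting into (3) gives $\hat\Phi_c$.

*If $|\mathcal C|\ge d$*, we play $(a(c_t),y_t)$ with $y_t\sim\mu(\cdot\mid c_t)$. We compute the minimum-norm maximum likelihood estimate over the compact convex set
$$\Theta=\{\theta:\|\theta\|\le d,\ \langle\phi(c,x),\theta\rangle\in[0,1]\text{ for all }c,x\}.$$
Substituting it into (2) gives $\hat\Phi_c$.

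**Lemma 1.** *For any fixed anchors, $n$ calibration rounds give*
$$\mathbb E\sum_cp_c\sup_{q\in J}|\hat\Phi_c(q)-\Phi_c(q)|\le C\sqrt{m/n}.$$

Here and below, $C$ is an absolute constant that may change between occurrences. The proof is in Appendix A.

**Interval Estimation:** For $q$ and the costs we use confidence intervals that become narrower when the means are small. Appendix B constructs them.

**Lemma 2.** *Fix the anchors, and let $f^*$ be $q$ or one of the $w_i$. Suppose at most $T$ pairs $(c_s,x_s)$ are chosen adaptively, and each yields an observation in $[0,1]$ with conditional mean $f^*(c_s,x_s)$. There is an estimator that outputs functions $0\le\underline f_s\le\bar f_s\le1$ before observation $s$ and has the following property. With probability at least $1-d(2MdT)^{-4}$, we have $\underline f_s\le f^*\le\bar f_s$ everywhere for all $s$, and for all $n$,*
$$\sum_{s\le n}(\bar f_s-\underline f_s)(c_s,x_s)\le C\Big(\sqrt{DL^2\textstyle\sum_{s\le n}f^*(c_s,x_s)}+DL^2\Big).$$

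The interval endpoints for $q$ are clipped to $J$.

---

**Algorithm 1: Calibrated Anchor Exploration**

**Initialization:** Set $\Lambda=1/\beta$, $\eta=\Lambda/\sqrt B$ and $\mathcal Q=\{\lambda\in\mathbb R^M_+:\|\lambda\|_1\le\Lambda\}$. Let $\pi_0$ be any deterministic policy. Once some resource has fewer than $2$ units left, skip all remaining rounds.

**For** epochs $k=1,2,\dots$, until round $T$:

1. **Anchors:** Let $a(c)$ be a most likely action under $\pi_{k-1}(\cdot\mid c)$.
2. **Calibration:** Compute $\hat\Phi$ from $n_k=\lceil m^{1/3}(2^k\beta)^{2/3}\rceil$ new rounds.
3. **Main phase:** Restart the interval estimators and reset the price $\lambda$ to $0$. In each of the next $2^k$ rounds, define for every context $c$
$$x_t(c)\in\arg\max_x\ \hat\Phi_c(\bar q_t(c,x))-\langle\lambda_t,\underline w_t(c,x)\rangle,$$
$$G_t(c)=\hat\Phi_c\big(\underline q_t(c,x_t(c))\big),\qquad U_t(c)=\bar w_t(c,x_t(c)).$$
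   - Play $x_t=x_t(c_t)$ and $y_t\sim\pi_{k-1}(\cdot\mid c_t)$.
   - Give the consumption of $x_t$ to the cost estimators. If $y_t=a(c_t)$, give $o_t$ to the estimator of $q$.
   - Set $\lambda_{t+1}=\mathrm{Proj}_{\mathcal Q}\big(\lambda_t+\eta(U_t(c_t)-\beta\mathbf 1)\big)$.
4. **Sparsification:** Form $\pi_k$ as described below.

---

**Sparsification:** The quantities $G_t$ and $U_t$ are pessimistic estimates of the score and cost of $x_t(\cdot)$. For each context $c$, consider distributions $\rho$ on the $2^k$ rounds of the main phase. Solve
$$\max_\rho\sum_t\rho_tG_t(c)\quad\text{subject to}\quad\sum_t\rho_tU_t(c)\le2^{-k}\sum_tU_t(c).\tag{4}$$
The uniform distribution is feasible, and a basic optimal solution has at most $M+1$ nonzero entries. The policy $\pi_k$ plays $x_t(c)$ with probability $\rho_t$.

Each anchor therefore has probability at least $1/(M+1)$. This is what allows one profile per context to suffice.

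## 4 Main Results

**Assumption 2.** *The offline problem (1) is feasible.*

No Slater margin is required. As in Liu (2025), the benchmark does not skip rounds. We define
$$\mathrm{Regret}(T)=2T\nu-\mathbb E\sum_{t\text{ played}}\big[g(c_t,x_t)+g(c_t,y_t)\big].$$
The *utility regret* is defined in the same way, with $r$ in place of $g$ both here and in (1).

### 4.1 Regret Analysis

**Theorem 1.** *Let $m\ge1$, $K\ge4$, $M=1$ and $B\le T/2$. Let $\mu$ be uniform or a point mass on one designated action. There is a family of tabular instances with $m$ contexts and $K$ actions, satisfying Assumptions 1–2, such that every learner has*
$$\mathrm{Regret}(T)\ge\frac{T}{1280}\min\Big\{\frac12,\Big(\frac mB\Big)^{1/3}\Big\}$$
*on one of them. The instances share their context distribution and deterministic costs, and they contain a free action. They differ only in the utilities of actions that no optimal policy plays.*

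Because of the free action, these instances satisfy Liu's Slater condition with the largest possible margin.

**Theorem 2.** *Let Assumptions 1–2 hold and let $B\le2T$.*

*(a) For every reference policy, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le CT\Big(\frac mB\Big)^{1/3}+CMT\sqrt{\frac{DL^3}{B}}.$$

*(b) If calibration is omitted and $\hat\Phi_c=\sigma^{-1}$, the utility regret is at most $CMT\sqrt{DL^3/B}$.*

The second term is the cost of learning the consumption. The next theorem adapts the arguments of Badanidiyuru et al. (2018) and Dani et al. (2008), and is proved in Appendix C.

**Theorem 3.** *Let $M=1$ and $B\le T/2$. For either objective and any $\mu$, under Assumptions 1–2, the worst-case regret of every learner is at least:*

- *$\frac T{48}\min\{1,\sqrt{mK/B}\}$ over tabular instances with $m$ contexts and $K\ge2$ actions;*
- *$\frac T{48}\min\{1,\lfloor d/2\rfloor\sqrt{2/B}\}$ over single-context instances of dimension $d\ge2$.*

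**Corollary 1.** *Let $B\le T/2$ and let $\mu$ be uniform. Under Assumptions 1–2, consider either of two classes:*

- *instances of dimension $d\ge4$ with at most $N\le\infty$ contexts, where $m=\min\{d,N\}$ and $D=d^2$;*
- *tabular instances with $m$ contexts and $K\ge4$ actions, where $D=mK$.*

*The minimax regret over the class lies between absolute constant multiples of*
$$T\min\Big\{1,\Big(\frac mB\Big)^{1/3}+\sqrt{\frac DB}\Big\}\quad\text{and}\quad T\min\Big\{1,\Big(\frac mB\Big)^{1/3}+M\sqrt{\frac{DL^3}{B}}\Big\}.$$
*In particular, it is $\Theta(T(m/B)^{1/3})$ whenever $B\ge M^6D^3L^9/m^2$.*

*Proof.* The upper bound follows from Theorem 2 and the trivial bound $2T$. For the lower bound, take the larger of the bounds in Theorems 1 and 3, giving any extra resources zero cost. In the first class, apply Theorem 1 with $K=4$ and $\min\{N,\lfloor d/4\rfloor\}\ge m/8$ contexts, and pad the features with zeros. ∎

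With one context, the leading term is $T/B^{1/3}$, however many actions there are. It grows with the cube root of the number of contexts until that number reaches $d$. Theorem 1 does not contradict Liu's theorem, which concerns utilities. It shows that the guarantee cannot be extended to the Borda objective.

## 5 Proof of Theorem 1

Under a budget, the learner must choose between a moderate action and a mixture of a cheap action and an expensive one. The right choice depends on whether the score is locally convex or concave in the utility. That curvature is set by the utility of the opponent, and the opponent can be very expensive to play.

### 5.1 Hard Instances

Let $\epsilon=\min\{1/2,(m/B)^{1/3}\}$, and note that $\beta\le1/4$. The $m$ contexts are equally likely. For $v\in\{\pm1\}^m$, the actions in context $c$ are as follows.

| Action | Utility | Cost |
|---|---|---|
| low | $0$ | $0$ |
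| middle | $1/2$ | $\beta$ |
| high | $1$ | $2\beta$ |
| each of $K-3$ *opponents* | $1/2+\epsilon v_c$ | $1$ |

If $\mu$ is a point mass, its action is an opponent. In both cases $\mu$ gives equal mass to the first three actions and total mass $\alpha\ge1/4$ to the opponents.

Write $g_{\rm lo},g_{\rm mid},g_{\rm hi}$ for the first three scores in context $c$. We claim that
$$\tfrac12(g_{\rm lo}+g_{\rm hi})-g_{\rm mid}=v_ch,\qquad h=\alpha\,\frac{s^2u(1-u^2)}{2(1-s^2u^2)},\tag{5}$$
where $s=\tanh(1/4)$ and $u=\tanh(\epsilon/2)$.

Since $\sigma(z)+\sigma(-z)=1$, duels against the first three actions together contribute zero to the left side. The contribution of the opponents is odd in $v_c$. For $v_c=1$, the identity $\sigma(z)=\frac12+\frac12\tanh\frac z2$ shows that it equals
$$\frac\alpha2\Big[\frac12\Big(\frac{s-u}{1-su}-\frac{s+u}{1+su}\Big)+u\Big]=h.$$
This proves (5). Using $0.059\le s^2\le0.06$ and $0.48\epsilon\le u\le s$, we get
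$$\epsilon/320\le h\le1/100.$$

The difference $\chi=g_{\rm hi}-g_{\rm lo}$ is the same in every context. Indeed, an opponent contributes $\sigma(\frac12-\epsilon v_c)+\sigma(\frac12+\epsilon v_c)-1$ to it, which is even in $v_c$. Also $\chi\ge1/6$, by the lower bound on $\dot\sigma$.

### 5.2 Regret via Lagrangian Gaps

Set $\lambda=\chi/(2\beta)$. The values of $g-\lambda w$ are as follows.

- The low and high actions both have value $g_{\rm lo}$.
- The middle action has value $g_{\rm lo}-v_ch$.
- An opponent has value at most $g_{\rm hi}-\lambda=g_{\rm lo}-\lambda(1-2\beta)\le g_{\rm lo}-T/(12B)$.

Let $V(c)=\max_x\{g(c,x)-\lambda w(c,x)\}$. Define the *gap* of an action as $V(c)-g(c,x)+\lambda w(c,x)$. A skipped round counts as two plays with gap $V(c)$, and $V(c)\ge g_{\rm lo}>1/4$.

Consider the policy that mixes low and high equally when $v_c=1$ and plays middle when $v_c=-1$. It spends exactly $\beta$ and uses only actions with zero gap. By weak duality it is optimal, and $\nu=\sum_cp_cV(c)+\lambda\beta$. Every optimal policy therefore uses only actions with zero gap, so none plays an opponent.

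A learner's expected consumption is at most $B=2T\beta$. It follows that
$$\mathrm{Regret}(T)\ge\mathbb E[\text{sum of the gaps of all }2T\text{ plays}].\tag{6}$$

### 5.3 Testing the Curvature

Let $A_t$ be the event that round $t$ is played and its first action is middle. Say that the learner *errs* in round $t$ if $v_{c_t}=1$ and $A_t$ occurs, or if $v_{c_t}=-1$ and $A_t$ does not occur. Each error incurs a gap of at least $h$.

Let $N_c$ count the rounds with context $c$ in which an opponent is played. Let $v^c$ be $v$ with sign $c$ flipped. Only the rounds counted by $N_c$ distinguish $v$ from $v^c$, and in each of them the logit changes by at most $2\epsilon$. By the chain rule and Pinsker's inequality (Appendix D),
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^c})\le\frac{\epsilon^2}{2}\mathbb E_vN_c,\qquad\mathrm{TV}(\mathbb P_v,\mathbb P_{v^c})\le\frac\epsilon2\sqrt{\mathbb E_vN_c}.$$
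The context $c_t$ is independent of the past. So, conditionally on $c_t=c$, the error probabilities under $v$ and $v^c$ sum to at least $1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^c})$.

**Proving Theorem 1:** Let $\bar R$ and $\bar N$ be the averages over $v$ of the regret and of $\sum_c\mathbb E_vN_c$. From (6) and Jensen's inequality,
$$\bar R\ge\frac{hT}{2}\Big(1-\frac\epsilon2\sqrt{\bar N/m}\Big)\qquad\text{and}\qquad\bar R\ge\frac{T}{12B}\bar N.$$
If $\bar N\le m/\epsilon^2$, the first inequality gives $\bar R\ge hT/4\ge\epsilon T/1280$. Otherwise, since $\epsilon^3\le m/B$, the second gives $\bar R\ge\epsilon T/12$. ∎

## 6 Proof of Theorem 2

We may assume $B\ge DL^3$, since otherwise the bound is trivial. Put $H=\sqrt{DL^3B}$, so that $DL^3\le H\le B$. The second term of Theorem 2 then has order $M\Lambda H$.

Let $\tau$ be the last round played. The event $\{t\le\tau\}$ is determined before round $t$, and the stopping rule ensures that no budget is exceeded. At most $\bar k=\lfloor\log_2(T+1)\rfloor\le2L$ epochs begin.

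### 6.1 Regret Decomposition

For $z\in\mathbb R^M$, define
$$\mathrm{pen}(z)=\max_{\lambda\in\mathcal Q}\langle\lambda,z\rangle=\Lambda\max\{0,z_1,\dots,z_M\}.$$
This function is monotone, positively homogeneous and subadditive, and it is at most $\Lambda\|z\|_2$. For a finite list $\mathcal P$ of policies, define
$$\Gamma(\mathcal P)=\sum_{\pi\in\mathcal P}(\nu-g(\pi))+\mathrm{pen}\Big(\sum_{\pi\in\mathcal P}(w(\pi)-\beta\mathbf 1)\Big).$$
Then $\Gamma$ is subadditive under concatenation of lists. A single policy has $\Gamma\le1+\Lambda\le2\Lambda$.

Given the history before round $t$, the two actions follow some policies $\pi_t^1$ and $\pi_t^2$. The regret is $\mathbb ER$, where
$$R=2T\nu-\sum_{t\le\tau}\big(g(\pi^1_t)+g(\pi^2_t)\big)\le2T.$$

**Lemma 3.** *Let $\mathcal P$ be the list of all $2\tau$ policies used. Then $R\le2\Lambda+Y_0+\Gamma(\mathcal P)$, where $Y_0\ge0$ and $\mathbb EY_0\le\Lambda\sqrt{2MB}$.*

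*Proof.* Let $W_t\in[0,2]^M$ be the total consumption in round $t$. If $\tau<T$, some resource has total consumption above $2\beta T-2$. Since $\nu\le1$, in all cases
$$2\nu(T-\tau)\le2\Lambda+\mathrm{pen}\Big(\sum_{t\le\tau}(W_t-2\beta\mathbf 1)\Big).$$
Put $Y_0=\mathrm{pen}\big(\sum_{t\le\tau}(W_t-w(\pi_t^1)-w(\pi_t^2))\big)$. Subadditivity gives the bound on $R$.

The summands in $Y_0$ are martingale differences. Their total variance is at most $\mathbb E\sum_{t\le\tau}\|W_t\|_2^2\le2MB$, which gives the bound on $\mathbb EY_0$. ∎

### 6.2 Regret in a Main Phase

Let $\mathcal G$ be the event that Lemma 2 holds for every estimator in every epoch. A union bound gives $\mathbb P(\mathcal G^c)\le(2MdT)^{-3}$. We use the following notation.

- $I_k$ is the set of played rounds in main phase $k$.
- $PF=\sum_cp_cF(c)$ for a function $F$ of the context.
- $e_k(c)=\sup_J|\hat\Phi_c-\Phi_c|$ in epoch $k$, and $\epsilon_k=Pe_k$. If calibration $k$ is not completed, we set $\epsilon_k=0$.
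- $\Delta^q_t(c)$ is the width of the interval for $q$ at $(c,x_t(c))$. Likewise, $\Delta^w_t(c)$ is the sum of the $M$ cost widths there.
- $z_t=U_t(c_t)-\beta\mathbf 1$ and $\zeta_t=PU_t-U_t(c_t)$.

Applying Lemma 1 conditionally on the start of epoch $k$ gives $\mathbb E\epsilon_k\le C\sqrt{m/n_k}$.

With all sums over $t\in I_k$, define the nonnegative variable
$$Y_k=\sum(6P\Delta^q_t+\Lambda P\Delta^w_t)+\frac{\Lambda^2}{2\eta}+\frac\eta2\sum\|z_t\|_2^2+\mathrm{pen}\Big(\sum\zeta_t\Big)+\Big|\sum\langle\lambda_t,\zeta_t\rangle\Big|.$$
Let $Z_k=2^{k+2}\epsilon_k+Y_k$.

**Lemma 4.** *On $\mathcal G$, we have $\Gamma\big((\pi^1_t)_{t\in I_k}\big)\le Z_k$. If phase $k$ is completed, then also $2^k\Gamma(\pi_k)\le Z_k$.*

*Proof.* The true profile is increasing and $6$-Lipschitz. So on $\mathcal G$, for all $c$ and $x$,
$$\hat\Phi_c(\bar q_t(c,x))\ge g(c,x)-e_k(c),$$
$$G_t(c)\ge\hat\Phi_c\big(\bar q_t(c,x_t(c))\big)-2e_k(c)-6\Delta^q_t(c).$$
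Also $\underline w_t\le w$ and $\langle\lambda_t,U_t(c)\rangle\le\langle\lambda_t,\underline w_t(c,x_t(c))\rangle+\Lambda\Delta_t^w(c)$. The choice of $x_t(c)$ therefore gives, for every $x$,
$$G_t(c)-\langle\lambda_t,U_t(c)\rangle\ge g(c,x)-\langle\lambda_t,w(c,x)\rangle-3e_k(c)-6\Delta_t^q(c)-\Lambda\Delta_t^w(c).$$
Average over $c\sim p$ and over $x$ drawn from an optimal policy of (1). This yields
$$\nu-PG_t+\langle\lambda_t,PU_t-\beta\mathbf 1\rangle\le3\epsilon_k+6P\Delta^q_t+\Lambda P\Delta^w_t.\tag{7}$$

The price follows projected gradient ascent, so by Appendix D,
$$\mathrm{pen}\Big(\sum z_t\Big)\le\sum\langle\lambda_t,z_t\rangle+\frac{\Lambda^2}{2\eta}+\frac\eta2\sum\|z_t\|_2^2.$$
We have $PU_t-\beta\mathbf 1=z_t+\zeta_t$. Summing (7) and using subadditivity of $\mathrm{pen}$ gives
$$\sum(\nu-PG_t)+\mathrm{pen}\Big(\sum(PU_t-\beta\mathbf 1)\Big)\le3\cdot2^k\epsilon_k+Y_k.\tag{8}$$

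On $\mathcal G$, we also have $g(c,x_t(c))\ge G_t(c)-e_k(c)$ and $w(c,x_t(c))\le U_t(c)$. Together with (8), these prove the first claim.

If the phase is completed, the same two inequalities and (4) give
$$g(\pi_k)\ge2^{-k}\sum PG_t-\epsilon_k,\qquad w(\pi_k)\le2^{-k}\sum PU_t.$$
The second claim now follows from (8). ∎

### 6.3 Learning and Pacing Errors

**Lemma 5.** $\sum_{k\le\bar k}\mathbb EY_k\le CM\Lambda H$.

*Proof.* Unmarked sums run over all played main-phase rounds. The event $\mathcal G^c$ adds at most $1$ to each expected sum of widths or of upper cost estimates below.

*Cost widths.* For each resource, the budget gives $\mathbb E\sum w_i(c_t,x_t)\le B$. Apply Lemma 2 in each of at most $2L$ phases. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sum P\Delta^w_t=\mathbb E\sum\Delta^w_t(c_t)\le CM(\sqrt{DL^3B}+DL^3)\le CMH.$$

*Preference widths.* In every context, the second action equals the anchor with probability at least $1/(M+1)$. By Lemma 2,
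$$\mathbb E\sum P\Delta^q_t\le(M+1)\,\mathbb E\sum\Delta^q_t(c_t)\mathbf 1\{y_t=a(c_t)\}\le CM(\sqrt{DL^2T}+DL^3).$$
This is at most $CM\Lambda H$, because $B\le2T$.

*Pacing.* Let $S_k=\mathbb E\sum_{t\in I_k}\|U_t(c_t)\|_2^2$. Each entry of $U_t(c_t)$ lies in $[0,1]$. On $\mathcal G$, it exceeds the true mean cost by at most its interval width. Hence
$$\sum_kS_k\le MB+CMH\le CMB.$$
Since $T\beta^2\le B$, we also get $\mathbb E\sum\|z_t\|_2^2\le CMB$. With $\eta=\Lambda/\sqrt B$, the two terms involving $\eta$ contribute at most $C\Lambda(L+M)\sqrt B$ in total.

*Martingale terms.* The $\zeta_t$ are martingale differences with total variance at most $S_k$ in phase $k$. Each of the last two terms of $Y_k$ therefore has expectation at most $\Lambda\sqrt{S_k}$. Their sum over $k$ is at most $C\Lambda\sqrt{LMB}$.

Each of these contributions is at most $CM\Lambda H$. ∎

**Proving Theorem 2:** Split the list in Lemma 3 into its parts. On $\mathcal G$, they contribute as follows.

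- Calibration $k$ contributes at most $4\Lambda n_k$.
- The first actions of main phase $k$ contribute at most $Z_k$.
- The second actions of main phase $k+1$ contribute $|I_{k+1}|\Gamma(\pi_k)\le2Z_k$.
- The second actions of main phase $1$ contribute at most $4\Lambda$.

Off $\mathcal G$ we use $R\le2T$. Lemmas 3 and 5 then give
$$\mathrm{Regret}(T)\le CM\Lambda H+C\sum_{k\le\bar k}\Big(\Lambda n_k+2^k\sqrt{m/n_k}\Big).$$
By the choice of $n_k$, summand $k$ is at most $\Lambda+2m^{1/3}2^{2k/3}\beta^{-1/3}$. The sum is therefore at most $2\Lambda L+CT(m/B)^{1/3}$. This proves (a).

For (b), the utility has profile $\Phi_c(q)=r(c,a(c))+\sigma^{-1}(q)$, which is also increasing and $6$-Lipschitz on $J$. The unknown constant $r(c,a(c))$ affects neither the choice of $x_t(c)$ nor the solutions of (4). So the algorithm acts as if $\hat\Phi=\Phi$, and the proof applies with $n_k=0$ and $\epsilon_k=0$. ∎

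## 7 Conclusions

A knapsack separates utility regret from win-rate regret in the BT model. With utilities and costs in $[0,1]$, the win-rate objective costs an additional $\Theta(T(m/B)^{1/3})$, up to the trivial cap on regret. The number of contexts governs this term until the feature dimension takes over.

The second term is tight only up to a factor $ML^{3/2}$. Our interval estimator uses a finite net and is not efficient for general features. We have not treated wider utility ranges, other links, or benchmarks that skip rounds.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Agrawal, S. and Devanur, N. (2016). Linear contextual bandits with knapsacks. *NeurIPS*.

Ailon, N., Karnin, Z., and Joachims, T. (2014). Reducing dueling bandits to cardinal bandits. *ICML*.

Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

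Azar, M. G., et al. (2024). A general theoretical paradigm to understand learning from human preferences. *AISTATS*.

Badanidiyuru, A., Kleinberg, R., and Slivkins, A. (2018). Bandits with knapsacks. *J. ACM*.

Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Deb, R., Ghavamzadeh, M., and Banerjee, A. (2026). Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708.

Deb, R., Saha, A., and Banerjee, A. (2024). Think before you duel: Understanding complexities of preference learning under constrained resources. *AISTATS*.

Di, Q., Jin, T., Wu, Y., Zhao, H., Farnoud, F., and Gu, Q. (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*.

Gonen, A. and Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization. *JMLR*.

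Liu, X. (2025). On preference-based stochastic linear contextual bandits with knapsacks. *AISTATS*.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.

Saha, A., Koren, T., and Mansour, Y. (2021). Adversarial dueling bandits. *ICML*.

Suk, J. and Agarwal, A. (2024). Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Wu, Y., Jin, T., Di, Q., Lou, H., Farnoud, F., and Gu, Q. (2024). Borda regret minimization for generalized linear dueling bandits. *ICML*.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

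# Appendix

## A Proof of Lemma 1

**Case $|\mathcal C|<d$.** Fix a context $c$ with $p_c>0$ and a label $j$. The number $N$ of rounds with this context and label is $\mathrm{Bin}(n,p_c2^{-j})$, so $\mathbb E[1/(N+1)]\le2^j/(np_c)$. The number of complete groups is $N'=\lfloor N/j\rfloor$, and $N'+1\ge(N+1)/j$.

Given the contexts and labels, the group products are independent signs with mean $u_{c,j}$. The conditional mean absolute error of $\hat u_{c,j}$ is thus at most $\min\{1,N'^{-1/2}\}\le\sqrt{2/(N'+1)}$. By Jensen's inequality,
$$\mathbb E|\hat u_{c,j}-u_{c,j}|\le\sqrt{2j2^j/(np_c)}.$$
By (3) and $|s|<1/2$,
$$\mathbb E\sup_J|\hat\Phi_c-\Phi_c|\le\sum_{j\ge1}2^{-j}\,\mathbb E|\hat u_{c,j}-u_{c,j}|\le\sqrt{\frac{2}{np_c}}\sum_{j\ge1}\sqrt j\,2^{-j/2}.$$
The series converges. Multiply by $p_c$, sum over $c$, and use $\sum_c\sqrt{p_c}\le\sqrt{|\mathcal C|}$.

**Case $|\mathcal C|\ge d$.** We use the stability argument of Gonen and Shalev-Shwartz (2018). A sample consists of $z=\phi(c,a(c))-\phi(c,y)$ and the bit $o$. Its loss is $\ell(\theta)=\log(1+e^{\langle z,\theta\rangle})-o\langle z,\theta\rangle$. As a function of $\langle z,\theta\rangle\in[-1,1]$, this loss is $1$-Lipschitz and $\frac16$-strongly convex.

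Take $n+1$ independent samples. Let $\tilde\theta$ minimize their total loss $\mathcal L$ over $\Theta$, and let $\theta^j$ be the estimate computed without sample $j$. Put $V=\sum_jz_jz_j^\top$ and $b_j=z_j^\top V^+z_j$, so that $\sum_jb_j\le d$. The optimality of $\tilde\theta$ and of $\theta^j$ gives
$$\tfrac1{12}\|\theta^j-\tilde\theta\|_V^2\le\mathcal L(\theta^j)-\mathcal L(\tilde\theta)\le\ell_j(\theta^j)-\ell_j(\tilde\theta)\le\sqrt{b_j}\,\|\theta^j-\tilde\theta\|_V.$$
Hence $\ell_j(\theta^j)-\ell_j(\tilde\theta)\le12b_j$. Summing over $j$ gives $\sum_j\ell_j(\theta^j)\le\mathcal L(\theta^*)+12d$.

Taking expectations, the estimate $\hat\theta$ from $n$ samples has expected excess loss at most $12d/(n+1)$. By strong convexity, this excess loss is at least $\frac1{12}\mathbb E\langle z,\hat\theta-\theta^*\rangle^2$ for a fresh $z$. Finally, (2) gives
$$\sup_J|\hat\Phi_c-\Phi_c|\le\tfrac14\,\mathbb E_{y\sim\mu(\cdot\mid c)}|\langle z,\hat\theta-\theta^*\rangle|.$$
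The quantity in Lemma 1 is therefore at most $3\sqrt{d/n}$. ∎

## B Proof of Lemma 2

We combine least-squares confidence sets (Russo and Van Roy, 2013) with variance weighting (Zhou et al., 2021).

In both applications, $f^*=F(\langle z,\vartheta^*\rangle)$ for a known feature vector with $\|z\|\le2$.

- For $q$, we have $F=\sigma$, $z=\phi(c,x)-\phi(c,a(c))$, and parameter set $\Theta$.
- For $w_i$, $F$ is the identity and $z=\psi(c,x)$. The parameter set is defined like $\Theta$, with $\psi$ in place of $\phi$.

On the relevant range, $F$ takes values in $[0,1]$ and has slope in $[1/6,1]$.

**Construction.** Take a $1/(2T)$-net $\mathcal N$ of the parameter set with $|\mathcal N|\le(1+4dT)^d$. Identify its elements with functions. Some $f^\circ\in\mathcal N$ is uniformly within $1/T$ of $f^*$. Let
$$\delta=(2MdT)^{-4},\qquad\gamma=8\log(|\mathcal N|/\delta)+2,\qquad\mathcal F_1=\mathcal N.$$
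Define
$$\bar f_s=\min\Big\{1,\max_{f\in\mathcal F_s}f+\tfrac1T\Big\},\qquad\underline f_s=\max\Big\{0,\min_{f\in\mathcal F_s}f-\tfrac1T\Big\}.$$
Let $z_s$ be the queried feature, $O_s$ the observation, and $u_s=\bar f_s(z_s)\in[1/T,1]$. Put $\ell_s(f)=\sum_{j\le s}(f(z_j)-O_j)^2/u_j$ and
$$\mathcal F_{s+1}=\Big\{f\in\mathcal F_s:\ell_s(f)\le\min_{f'\in\mathcal F_s}\ell_s(f')+\gamma\Big\}.$$

**Validity.** Fix $f\in\mathcal N$, and define
$$e_j=(f-f^\circ)(z_j)\mathbf 1\{f,f^\circ\in\mathcal F_j\},\qquad X_j=\frac{e_j(O_j-f^*(z_j))}{u_j},\qquad S_s=\sum_{j\le s}\frac{e_j^2}{u_j}.$$
We have $|e_j|\le u_j$, so $|X_j|\le1$. Whenever $e_j\ne0$, the conditional variance of $O_j$ is at most $f^*(z_j)\le u_j$. So the conditional variance of $X_j$ is at most $e_j^2/u_j$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\frac14\sum_{j\le s}X_j-\frac1{16}S_s\big)$ is a supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta$, for all $f$ and $s$,
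$$\sum_{j\le s}X_j\le S_s/4+4\log(|\mathcal N|/\delta).$$
On this event, whenever $f,f^\circ\in\mathcal F_s$,
$$\ell_s(f)-\ell_s(f^\circ)=S_s-2\sum_{j\le s}X_j-2\sum_{j\le s}\frac{e_j(f^*-f^\circ)(z_j)}{u_j}\ge\frac{S_s}2-\gamma.$$
By induction, $f^\circ$ is never removed, so the intervals contain $f^*$. Moreover, every $f\in\mathcal F_{s+1}$ has $S_s\le4\gamma$.

**Widths.** Let $V_s=d^{-2}I+\sum_{j<s}z_jz_j^\top/u_j$. By the lower bound on the slope of $F$, every parameter $\vartheta$ in $\mathcal F_s$ satisfies
$$\|\vartheta-\vartheta^\circ\|_{V_s}^2\le4+144\gamma\le146\gamma.$$
Let $\rho_s=\max_{\mathcal F_s}f(z_s)-\min_{\mathcal F_s}f(z_s)$. Then $\rho_s\le u_s\le1$ and $\rho_s^2\le584\gamma\|z_s\|^2_{V_s^{-1}}$. Hence
$$\rho_s^2/u_s\le584\gamma\min\{1,\|z_s\|^2_{V_s^{-1}}/u_s\}.$$
Applying the elliptical potential lemma to the vectors $z_s/\sqrt{u_s}$ gives
$$\sum_{s\le n}\rho_s^2/u_s\le A:=1168\gamma d\log(1+4dT^2)\le Cd^2L^2.$$
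Also $u_s\le f^*(z_s)+\rho_s+2/T$. By Cauchy–Schwarz,
$$\Big(\sum\rho_s\Big)^2\le A\Big(\sum f^*(z_s)+2+\sum\rho_s\Big).$$
Therefore $\sum\rho_s\le A+\sqrt{A(\sum f^*(z_s)+2)}$. Each interval has width at most $\rho_s+2/T$, which proves the lemma with $D=d^2$.

**Tabular instances.** Run the one-dimensional version of this estimator separately for each of the $d$ pairs $(c,x)$, with the same $\delta$. It uses $z=1$ and parameter set $[-1,1]$ for $q$, or $[0,1]$ for a cost. A union bound and Cauchy–Schwarz over the pairs give the lemma with $D=d$. ∎

## C Proof of Theorem 3

Take $m$ equally likely contexts and the action set $[k]^n$, where $k\ge2$. All utilities equal $1/2$, so every action scores $1/2$ under either objective. Let
$$\epsilon=\min\Big\{\frac1n,\frac14\sqrt{mk/B}\Big\}.$$
For $v\in[k]^{m\times n}$, the consumption of $x$ in context $c$ is Bernoulli with mean $\beta(1+\epsilon\,\mathrm{dist}(x,v_c))$. Here $\mathrm{dist}$ is Hamming distance. These means lie in $[\beta,2\beta]\subset[0,1/2]$. Playing $v_c$ is feasible, so $\nu=1/2$, and the regret equals the expected number of skipped rounds.

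The budget constraint implies that $\epsilon$ times the expected total distance of all played actions is at most $2\,\mathrm{Regret}(T)$. Let $X$ count the pairs $(t,i)$ for which round $t$ is skipped or $x_{t,i}\ne v_{c_t,i}$. Since $n\epsilon\le1$, we get $\epsilon\,\mathbb EX\le3\,\mathrm{Regret}(T)$.

Fix $(c,i)$ and all other entries of $v$. Let $\mathbb P_0$ be the law of the interaction when coordinate $i$ always counts as a mismatch in context $c$. Only plays in context $c$ with coordinate $i$ equal to $v_{c,i}$ distinguish $\mathbb P_0$ from $\mathbb P_v$. Each such play contributes at most $2\beta\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$.

The expected number of plays in context $c$ is at most $2T/m$. Averaged over $v_{c,i}$, the divergence is therefore at most $2\epsilon^2B/(mk)$. By Pinsker's and Jensen's inequalities, the average probability that $x_{t,i}=v_{c,i}$, given $c_t=c$, is at most
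$$\frac1k+\epsilon\sqrt{\frac B{mk}}\le\frac34.$$
The average of $\mathbb EX$ over $v$ is thus at least $nT/4$. So some instance has
$$\mathrm{Regret}(T)\ge\frac{n\epsilon T}{12}\ge\frac T{48}\min\Big\{1,n\sqrt{mk/B}\Big\}.$$

For tabular instances, take $n=1$ and $k=K$.

For dimension $d$, take $m=1$, $k=2$ and $n=\lfloor d/2\rfloor$. Use $\phi=e_1$, $\theta^*=e_1/2$ and $\psi(x)=n^{-1/2}\sum_ie_{(i,x_i)}$. The cost parameter is
$$\omega^*_{(i,j)}=\beta\sqrt n\,\big(1/n+\epsilon\mathbf 1\{j\ne v_i\}\big),$$
which has norm at most $2\sqrt2\beta\le1$. ∎

## D Supporting Lemmas

**Divergences.** Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For a fixed learner, the divergence between two environments is the expected sum of the divergences of its observations, taken under the first environment. For Bernoulli laws,
$$\mathrm{KL}(\sigma(a)\|\sigma(b))\le\frac{(a-b)^2}{8},\qquad\mathrm{KL}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.$$

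**Projected gradient ascent** (Zinkevich, 2003). Let $\mathcal Q$ be a closed convex set containing $0$. Let $\lambda_1=0$ and $\lambda_{t+1}=\mathrm{Proj}_{\mathcal Q}(\lambda_t+\eta z_t)$. Then, for every $\lambda\in\mathcal Q$ and every $n$,
$$\sum_{t\le n}\langle\lambda-\lambda_t,z_t\rangle\le\frac{\|\lambda\|_2^2}{2\eta}+\frac\eta2\sum_{t\le n}\|z_t\|_2^2.$$

**Elliptical potential lemma** (Abbasi-Yadkori et al., 2011, Lemma 11). Let $z_s\in\mathbb R^d$ satisfy $\|z_s\|^2\le b$, and let $V_s=aI+\sum_{j<s}z_jz_j^\top$ with $a>0$. Then
$$\sum_{s\le n}\min\{1,\|z_s\|^2_{V_s^{-1}}\}\le2d\log\Big(1+\frac{nb}{ad}\Big).$$
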